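\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lall}{\Lambda^{\mathrm{all}}}
\newcommand{\Lder}{\Lambda^{\mathrm{der}}}
\newcommand{\Lvir}{\Lambda^{\mathrm{vir}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Virtual Base Sets: Matching All Base-set Bounds in Polynomial Time\\ for Linearly Represented Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-dependent upper bounds for submodular maximization linearize the objective at selected base sets. The best bound of this kind uses all $2^n$ base sets. We show that it can be matched efficiently when the objective is a weighted sum of linear polymatroids given by their matrices. For a knapsack constraint, we compute a valid upper bound that is at most $1+\epsilon$ times every bound obtainable from the removing and slicing strategies of Zhang, Tang and Tang, with any collection of base sets. The algorithm is deterministic and polynomial in the input size and $1/\epsilon$. The idea is to let an arbitrary subspace act as a base set. This yields a concave extension that lies between two classical NP-hard extensions and can be computed to any inverse polynomial accuracy through non-commutative rank. Under a matroid constraint its integrality gap is at most $e/(e-1)$, and a related construction gives the same gap for Bayesian experimental design. The matrices cannot be replaced by a value oracle: exponentially many queries are needed to come within any fixed factor below $e/(e-1)$ of the bound given by the best single base set.
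\end{abstract}

\section{Introduction}

Coverage, facility location, revenue maximization and experimental design all lead to Monotone Submodular Maximization with a Knapsack constraint (MSMK). The worst case of this problem is well understood. The approximation factor $1-1/e$ is achievable \cite{NWF,Svi}, and it cannot be improved with polynomially many value queries \cite{NW78} or, unless $\mathrm{P}=\mathrm{NP}$, for explicit coverage functions \cite{Feige}.

To judge a solution on a particular instance, one needs an upper bound on the optimum of that instance. Such \emph{data-dependent bounds} were developed by Leskovec et al.\ \cite{Les}, Tang et al.\ \cite{Tang}, Balkanski et al.\ \cite{BQS}, and Chakrabarty and Cote \cite{CC}. A typical bound starts from a \emph{base set} $S$ and estimates how much a feasible solution could add to it. Zhang, Tang and Tang \cite{ZTT} recently sharpened this estimate by a removing strategy and a slicing strategy, and combined several base sets in one linear program. Their ideal program, which goes back to the formulation of Nemhauser and Wolsey \cite{NW81}, has a constraint for every subset of the ground set. Because of its size, they keep only the sets visited by a greedy algorithm. This leaves a basic question: \emph{can an efficient method be as tight as all base sets together?}

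The obvious approaches fail. Choosing the best base set for a given fractional solution means evaluating an extension called $f^*$. The smaller concave closure $f^+$ would also do. Calinescu et al.\ \cite{CCPV} showed that both are NP-hard to evaluate. Tractable substitutes with the factor $e/(e-1)$ are known for sums of simple terms: coverage functions \cite{AS}, weighted matroid rank functions \cite{CCPV} and $\mathrm{M}^\natural$-concave functions \cite{Shi}. These constructions take the concave closure of each term separately. Other concave relaxations have been studied for deep submodular functions \cite{BNB}, for experimental design \cite{HIM} and for DR-submodular polynomials \cite{Du}.

We answer the question for \emph{linear polymatroids}, where each element is a subspace and $f(T)$ is the dimension spanned by $T$. A single such function can encode any coverage instance, so taking its concave closure is not an option. Our results are as follows.
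\begin{itemize}
\item We introduce \emph{virtual base sets}, which are arbitrary subspaces. They define a concave extension $g$ with $f^+\le g\le f^*$. A min--max identity shows that $g$ is what both $f^+$ and $f^*$ become when sets are replaced by subspaces (Theorem~\ref{thm:minmax}).
\item Given the matrices of a weighted sum of linear polymatroids, we compute in polynomial time an upper bound that is at most $1+\epsilon$ times every bound of \cite{ZTT}, on every instance and for every choice of base sets. The comparison extends to every linear inequality derivable from submodularity and monotonicity without case analysis, however long the derivation (Definition~\ref{def:der} and Theorem~\ref{thm:main}).
\item Under a matroid constraint the bound is within $e/(e-1)+\epsilon$ of the optimum. This factor also holds for integer deep submodular functions of any depth, in randomized pseudopolynomial time, and for log-determinant objectives with blocks of any rank (Section~\ref{sec:app}).
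\item With only a value oracle, even the best single feasible base set cannot be matched within $e/(e-1)-\epsilon$ using subexponentially many queries. This holds for linear polymatroids of polynomial dimension (Theorem~\ref{thm:lower}).
\end{itemize}

Our main tool is the non-commutative rank algorithm of Ivanyos, Qiao and Subrahmanyam \cite{IQS}. The way we reduce a subspace minimization to it is known from Brascamp--Lieb inequalities \cite{GGOW}. Related min--max formulas appear for quiver representations \cite{CB} and fractional linear matroid parity \cite{FSG,OS}. Conditioning on an auxiliary object is also familiar from source coding \cite{GW}. To our knowledge, the resulting concave extension and its comparison with data-dependent bounds are new.

Section~\ref{sec:pre} fixes the notation and the benchmark. Section~\ref{sec:des} constructs the bound. Section~\ref{sec:app} treats applications and limits, and Section~\ref{sec:con} lists open questions. Two longer proofs are in the appendices.

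\section{Preliminaries}
\label{sec:pre}

Let $V=\{1,\dots,n\}$. A \emph{polymatroid} is a monotone submodular function $f\colon 2^V\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$. We write $f_S(T)=f(S\cup T)-f(S)$, $f_S(j)=f_S(\{j\})$ and $\mu=\max_j f(\{j\})$, and assume $\mu>0$. An MSMK instance also has rational costs $c(j)\in[0,b]$ and a rational budget $b$. An optimal solution is denoted by $OPT$, so $\mu\le f(OPT)$. The knapsack polytope is $P_c=\{x\in[0,1]^n:\sum_j c(j)x_j\le b\}$.

A \emph{cut} for $f$ is an affine function $\ell$ with $\ell(\one_T)\ge f(T)$ for all $T\subseteq V$. A base set $S$ gives two cuts, the second of which includes the removing term:
\[
\ell_S(x)=f(S)+\sum_{j\notin S}f_S(j)\,x_j,\qquad
\ell^-_S(x)=\ell_S(x)-\sum_{j\in S}f_{V\setminus\{j\}}(j)\,(1-x_j).
\]
Our benchmark is the bound from all base sets,
\[
\Lall=\max_{x\in P_c}\ \min_{S\subseteq V}\ \ell_S^-(x).
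\]

\begin{lemma}
\label{lem:all}
Each of the bounds $f(S)+\Lambda^i(S)$, $\Lambda^{i+}$ and $\Lambda^{i*}$ $(0\le i\le 3)$ of \cite{ZTT}, in its linear program presentation, is at least $\Lall$. This holds for all base sets and all orderings of $V$.
\end{lemma}
\begin{proof}
Let $x$ attain $\Lall$. Without slicing, the programs assign to $S$ and $x$ the value $\ell_S(x)$ or $\ell_S^-(x)$. Slicing replaces $\sum_j f_S(j)x_j$ by the maximum of $\sum_j v_j$ subject to $0\le v_j\le f_S(j)x_j$ and $v_1+\dots+v_i\le f_S(V_i)$ for all $i$, where $V_i$ consists of the first $i$ elements. (The programs for one base set require $v_j=f_S(j)x_j$. Their optimum is the same, since $x_j$ can be lowered for $j\notin S$.)

The partial sums $y_0=0$ and $y_i=\min\{y_{i-1}+f_S(i)x_i,\,f_S(V_i)\}$ define a feasible $v$. Moreover, $y_n=f_S(V_i)+\sum_{j>i}f_S(j)x_j$ for some $i\ge0$. For $S'=S\cup V_i$, submodularity gives $f(S)+y_n\ge\ell_{S'}(x)$. The removing term subtracts no more for $S$ than for $S'$. Hence every strategy assigns to $S$ and $x$ a value of at least $\min_{S'}\ell^-_{S'}(x)=\Lall$.
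\end{proof}

We use three classical extensions of $f$. The multilinear extension $F(x)$ is the expected value of a set containing each $j$ independently with probability $x_j$. The concave closure $f^+(x)$ is the largest expected value of any random set with these marginals, or equivalently the minimum of all cuts at $x$. Finally, $f^*(x)=\min_S\ell_S(x)$. By \cite{CCPV},
\begin{equation}
\label{eq:ccpv}
F(x)\le f^+(x)\le f^*(x)\le \tfrac{e}{e-1}F(x),
\end{equation}
and the maximum of $F$ over a matroid polytope equals the maximum of $f$ over the independent sets.

A \emph{linear polymatroid} of dimension $d$ is given by subspaces $U_1,\dots,U_n\subseteq\F^d$. Its values are $f(T)=\dim U_T$, where $U_T=\sum_{j\in T}U_j$. A \emph{represented function} is a sum $f=\sum_i w_if_i$ of linear polymatroids with non-negative rational weights. The input lists the weights in binary and a basis of every subspace. Each field is $\Q$ or an explicitly given finite field.

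For a linear space $\mathcal B$ of linear maps $Y_0\to Y_1$ and a subspace $Y\subseteq Y_0$, let $\mathcal B(Y)$ be the span of $\{By:B\in\mathcal B,\ y\in Y\}$. The following is the constructive form of the formula of Fortin and Reutenauer \cite{FR} for non-commutative rank.

\begin{theorem}[Ivanyos, Qiao and Subrahmanyam \cite{IQS}]
\label{thm:iqs}
Let $\F$ be $\Q$, or a finite field larger than a fixed polynomial in $\dim Y_0+\dim Y_1$. Given a basis of $\mathcal B$, a deterministic polynomial-time algorithm finds a subspace $Y\subseteq Y_0$, an integer $t\ge1$, and a matrix in $\mathcal B\otimes\F^{t\times t}$ of rank
\[
t\,\bigl(\dim Y_0-\dim Y+\dim\mathcal B(Y)\bigr).
\]
\end{theorem}

The theorem is usually stated for square matrices, and padding with zeros gives the form above. If our field is too small, we pass to an extension of polynomial size. This does not change $f$.

\section{Design and analysis of the upper bound}
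\label{sec:des}

\subsection{Virtual base set strategy}

Let $f$ be a linear polymatroid. The cut $\ell_S$ depends on $S$ only through the subspace $U_S$, and its validity does not require this subspace to be spanned by elements. We therefore extend scalars to the algebraic closure $\overline\F$ and call every subspace $W\subseteq\overline\F{}^d$ a \emph{virtual base set}. Define
\[
\ell_W(x)=\dim W+\sum_{j\in V}\bigl(\dim(U_j+W)-\dim W\bigr)x_j,
\qquad g(x)=\min_W\ell_W(x).
\]
Each $\ell_W$ is a cut, since $\dim U_T\le\dim(U_T+W)\le\ell_W(\one_T)$. Its $j$th slope lies in $[0,f(\{j\})]$. There are finitely many distinct functions $\ell_W$, so $g$ is continuous, concave and non-decreasing.

For a represented function we put $g=\sum_iw_ig_i$, and we call $\sum_iw_i\ell_{W_i}$ a \emph{virtual cut}. Taking $W=U_S$ in every term gives $\ell_S$. Thus
\begin{equation}
\label{eq:sandwich}
f^+(x)\le g(x)\le f^*(x),
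\end{equation}
and in particular $g(\one_T)=f(T)$.

The larger family of base sets has an exact dual. Think of $U_j\otimes\overline\F{}^D$ as $D$ copies of element $j$. To buy a fraction $x_j$ of it, choose a subspace $R_j\subseteq\overline\F{}^D$ of dimension $x_jD$ and take $U_j\otimes R_j$.

\begin{theorem}
\label{thm:minmax}
Let $f$ be a linear polymatroid over $\Q$ or a finite field, and let $x_j=p_j/q$ for integers $0\le p_j\le q$. Then
\begin{equation}
\label{eq:minmax}
\min_W\ \ell_W(x)\;=\;\max_{D\ge1,\ \dim R_j=x_jD}\ \frac1D\dim\sum_{j\in V}U_j\otimes R_j .
\end{equation}
A minimizing $W$ can be found deterministically in time polynomial in $q$ and the size of the representation.
\end{theorem}
\begin{proof}
For any $W$ and $R_1,\dots,R_n$, the image of $U_j\otimes R_j$ modulo $W\otimes\overline\F{}^D$ has dimension $(\dim(U_j+W)-\dim W)\,x_jD$. Adding these dimensions and $D\dim W$ gives
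\begin{equation}
\label{eq:weak}
\dim\sum_jU_j\otimes R_j\le D\,\ell_W(x).
\end{equation}

For the converse, let $Y_0=\bigoplus_jU_j\otimes\F^{p_j}$ and $Y_1=\F^d\otimes\F^q$, and let $\iota_j$ be the inclusion of $U_j$ in $\F^d$. Let $\mathcal B$ consist of the block maps
\[
[\,\iota_1\otimes Z_1\mid\cdots\mid\iota_n\otimes Z_n\,],\qquad Z_j\in\F^{q\times p_j}.
\]
Apply Theorem~\ref{thm:iqs} to obtain $Y$, $t$ and a matrix, and put $D=qt$. The matrix has the same block form with $Z_j\in\F^{D\times p_jt}$, so its image is $\sum_jU_j\otimes\operatorname{im}Z_j$. Enlarge $\operatorname{im}Z_j$ to a subspace $R_j$ of dimension $p_jt=x_jD$.

A vector $y\in Y_0$ is a tuple of components $y_{j,i}\in U_j$ with $1\le i\le p_j$. Let $W$ be the span of all components of all vectors of $Y$. It can be computed from a basis of $Y$. Taking one $Z_j$ to be a matrix unit and the others zero shows that $\mathcal B(Y)=W\otimes\F^q$. Also, $Y\subseteq\bigoplus_j(U_j\cap W)\otimes\F^{p_j}$. Therefore
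\begin{align*}
\dim\sum_jU_j\otimes R_j
&\ge t\bigl(\dim Y_0-\dim Y+q\dim W\bigr)\\
&\ge t\Bigl(\sum_jp_j\bigl(\dim U_j-\dim(U_j\cap W)\bigr)+q\dim W\Bigr)=D\,\ell_W(x).
\end{align*}
Inequality \eqref{eq:weak} holds for all subspaces over $\overline\F$. Hence this $W$ and these $R_j$ are optimal on their respective sides.
\end{proof}

Restricting the left side of \eqref{eq:minmax} to the subspaces $U_S$ gives $f^*(x)$. On the right side, coordinate subspaces $R_j$ describe a list of $D$ sets, and the objective is their average value. That restriction gives $f^+(x)$. So two different NP-hard problems become one tractable problem when both restrictions are lifted.

\subsection{Comparison with other strategies}

We next compare $g$ with a class of strategies that contains removing. A proof of a cut usually applies submodularity to sets such as $S\cup T$, $S\cap T$ and $S\setminus T$, where $T$ is the unknown solution. Every Boolean combination of $T$ and fixed sets has the form
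\[
T[A,B]=(A\cap T)\cup(B\setminus T),\qquad A,B\subseteq V.
\]
View the pairs $(A,B)$ as the subsets of two disjoint copies of $V$. The map $(A,B)\mapsto T[A,B]$ preserves unions and intersections. Hence $h_T(A,B)=f(T[A,B])$ is a polymatroid on pairs, with $h_T(V,\emptyset)=f(T)$.

Call a pair \emph{simple} if $A$ and $B$ agree outside a single element $j$; we allow $A=B$. For such a pair, put
\[
\hat f_{A,B}(x)=x_jf(A)+(1-x_j)f(B).
\]
Then $h_T(A,B)=\hat f_{A,B}(\one_T)$, so simple pairs give terms that are affine in $\one_T$.

\begin{definition}
\label{def:der}
Let $\gamma_{A,B}$ be real numbers indexed by the simple pairs, such that every polymatroid $h$ on pairs satisfies
\[
h(V,\emptyset)\le\sum\gamma_{A,B}\,h(A,B).
\]
Then $\sum\gamma_{A,B}\hat f_{A,B}$ is a \emph{derivable cut} for $f$. We write $\Lder=\sup_{x\in P_c}\inf_\ell\ell(x)$, where $\ell$ ranges over all derivable cuts.
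\end{definition}

Taking $h=h_T$ shows that a derivable cut is a cut. The definition covers every non-negative combination of submodularity and monotonicity inequalities among the expressions $T[A,B]$ that leaves only $f(T)$ and simple terms. The combination may have exponential length and may be chosen with full knowledge of the instance. It must be the same for all $T$.

\begin{lemma}
\label{lem:rem}
Every $\ell_S^-$ is derivable. Consequently, $f(OPT)\le\Lder\le\Lall$.
\end{lemma}
\begin{proof}
For a polymatroid $h$ on pairs, submodularity gives
\begin{align*}
h(V,\emptyset)&\le h(V,S)-\sum_{j\in S}\bigl(h(V,V)-h(V,V\setminus\{j\})\bigr),\\
h(V,S)&\le h(S,S)+\sum_{j\notin S}\bigl(h(S\cup\{j\},S)-h(S,S)\bigr).
\end{align*}
After substituting the second line into the first, all pairs on the right are simple. Replacing $h$ by $\hat f$ there gives $\ell_S^-$.
\end{proof}

\begin{theorem}
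\label{thm:dom}
If $f$ is represented, then $g(x)\le\ell(x)$ for every derivable cut $\ell$ and every $x\in[0,1]^n$.
\end{theorem}
\begin{proof}
For fixed $\gamma$ the cut is linear in $f$, so it suffices to treat one linear polymatroid. By continuity we may assume that $x$ is rational. Take $D$ and $R_j$ optimal in \eqref{eq:minmax}, and let $R_j'$ be a complement of $R_j$ in $\overline\F{}^D$. The function
\[
h(A,B)=\frac1D\dim\Bigl(\sum_{j\in A}U_j\otimes R_j+\sum_{j\in B}U_j\otimes R_j'\Bigr)
\]
is a polymatroid on pairs, and $h(V,\emptyset)=g(x)$. The pair $(S,S)$ spans $U_S\otimes\overline\F{}^D$, so $h(S,S)=f(S)$. Working modulo this subspace, we get for $j\notin S$
\[
h(S\cup\{j\},S)=f(S)+x_jf_S(j),\qquad h(S,S\cup\{j\})=f(S)+(1-x_j)f_S(j).
\]
Thus $h(A,B)=\hat f_{A,B}(x)$ on every simple pair. The inequality in Definition~\ref{def:der} now reads $g(x)\le\ell(x)$.
\end{proof}

\subsection{Computing the bound with multiple virtual base sets}

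It remains to select polynomially many virtual base sets that serve the whole feasible region.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $f$ be represented, let $\epsilon\in(0,1)$, and let $P\subseteq[0,1]^n$ be a non-empty rational polytope over which linear functions can be maximized in polynomial time. In deterministic time polynomial in the input size and $1/\epsilon$, one can find an average $\bar\ell$ of $O(n^2/\epsilon^2)$ virtual cuts such that
\[
\Lvir:=\max_{x\in P}\bar\ell(x)\ \le\ \max_{x\in P}g(x)+\epsilon\mu .
\]
\begin{itemize}
\item[(a)] For MSMK, with $P=P_c$,
\[
f(OPT)\le\Lvir\le(1+\epsilon)\Lder\le(1+\epsilon)\Lall .
\]
\item[(b)] If $P$ is the polytope of a loopless matroid and $OPT$ is a best independent set, then
\[
f(OPT)\le\Lvir\le\bigl(\tfrac e{e-1}+\epsilon\bigr)f(OPT).
\]
\end{itemize}
\end{theorem}
\begin{proof}
We use online gradient ascent \cite{Zin}. Set $q=\lceil2n/\epsilon\rceil$, $m=\lceil3n/\epsilon\rceil^2$ and $\eta=1/(\mu\sqrt m)$. Start at any $x^1\in P$. For $t=1,\dots,m$, do the following.
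\begin{enumerate}
\item Round $x^t$ down to a vector $\hat x$ of multiples of $1/q$. Apply Theorem~\ref{thm:minmax} to each term of $f$ to get a virtual cut $\ell^t$ with $\ell^t(\hat x)=g(\hat x)$. Let $a^t\in[0,\mu]^n$ be its slope vector.
\item Put $z=x^t+\eta a^t$. Find $x^{t+1}\in P$ with $\langle z-x^{t+1},y-x^{t+1}\rangle\le n/(2m)$ for all $y\in P$.
\end{enumerate}
Step 2 asks for a small duality gap in minimizing $\frac12\|x-z\|^2$ over $P$. Since $P$ has diameter at most $\sqrt n$, the Frank--Wolfe method achieves it with $O(m)$ linear optimizations \cite{Jag}.

Step 1 gives $\ell^t(x^t)\le g(\hat x)+n\mu/q\le g(x^t)+\epsilon\mu/2$. For $y\in P$, Step 2 and $\eta^2\|a^t\|^2\le n/m$ give
\[
\|x^{t+1}-y\|^2\le\|z-y\|^2+\frac nm\le\|x^t-y\|^2-2\eta\langle a^t,y-x^t\rangle+\frac{2n}m .
\]
Summing over $t$ yields $2\eta\sum_t\langle a^t,y-x^t\rangle\le3n$. Hence $\bar\ell=\frac1m\sum_t\ell^t$ satisfies
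\[
\bar\ell(y)\le\frac1m\sum_t\ell^t(x^t)+\frac{3n\mu}{2\sqrt m}\le\max_Pg+\epsilon\mu .
\]

In both (a) and (b), $\Lvir\ge\bar\ell(\one_{OPT})\ge f(OPT)\ge\mu$. Part (a) now follows from Theorem~\ref{thm:dom} and Lemma~\ref{lem:rem}. Part (b) follows from \eqref{eq:ccpv}, \eqref{eq:sandwich} and $\max_PF=f(OPT)$.
\end{proof}

The subspaces found by the algorithm form a certificate. Checking it takes only Gaussian elimination and one linear optimization. The constant $e/(e-1)$ in (b) cannot be lowered by any polynomial-time bound unless $\mathrm P=\mathrm{NP}$ \cite{Feige}.

\section{Applications and limits}
\label{sec:app}

\noindent\textbf{Maximum coverage.} An item covered by the elements of a set $N$ is a linear polymatroid of dimension one. Its two virtual base sets give $g(x)=\min\{1,\sum_{j\in N}x_j\}$. So for weighted coverage we recover the usual linear program \cite{AS}.

\medskip
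\noindent\textbf{Deep submodular functions.} A \emph{sum--truncation circuit} has input gates $T\mapsto|T\cap\{j\}|$. Each other gate either adds earlier gates or takes the minimum of an earlier gate and a non-negative integer. Every non-decreasing concave function $\varphi\colon\{0,\dots,N\}\to\mathbb Z$ with $\varphi(0)=0$ is a non-negative integer combination of the functions $\min\{\cdot,r\}$. These circuits therefore express the deep submodular functions \cite{BB} with non-negative integer weights and integer activations.

\begin{lemma}
\label{lem:circuit}
A function $f$ computed by a sum--truncation circuit is a linear polymatroid over $\Q$ of dimension $f(V)$. If the circuit has size $s$ and all gate values are at most $N$, then a representation can be built in time polynomial in $n,s,N$, correct with probability at least $1-2^{-n}$.
\end{lemma}
\begin{proof}
This is the standard generic truncation (see \cite{Lov}). We represent each gate in a space whose dimension $d$ is its value on $V$. Input gates use $\Q^1$, and addition uses direct sums. Truncation at $r\ge d$ changes nothing.

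For $r<d$, apply an $r\times d$ matrix with independent uniform entries from $\{1,\dots,4^nsN\}$. A fixed subspace of dimension $u$ is mapped to one of dimension $\min\{u,r\}$ unless a non-zero minor, of degree at most $N$ in the entries, vanishes. The Schwartz--Zippel lemma and a union bound over $s$ gates and $2^n$ sets bound the failure probability by $2^{-n}$. Bit lengths grow by a polynomial additive amount at each gate.
\end{proof}

Thus Theorem~\ref{thm:main} applies to these functions in randomized pseudopolynomial time, and its guarantees do not deteriorate with the depth.

\medskip
\noindent\textbf{Revenue maximization.} The objective used in \cite{ZTT} is $f(T)=\sum_{v\in V}(\sum_{u\in T}w_{uv})^{0.9}$. Let $w$ be the largest weight, so that $\mu\ge w^{0.9}$. Rounding the weights up to multiples of $w/N$ increases $f$ by at most $n(n/N)^{0.9}\mu$. Each summand then becomes a non-negative combination of functions $\min\{r,\sum_{u\in T}k_u\}$ with integers $k_u\le N$. To represent such a function, give each element $u$ its own $k_u$ Vandermonde vectors in $\Q^r$.

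After rounding the coefficients up, we have a represented $\tilde f$ with $f\le\tilde f\le f+\xi\mu$, of size polynomial in the input and $1/\xi$. Every cut for $\tilde f$ is a cut for $f$, and each $\ell_S^-$ changes by at most $(n+1)\xi\mu$. With $\xi$ a small multiple of $\epsilon/n$, we obtain a valid bound of at most $(1+\epsilon)\Lall$ for $f$ itself.

\medskip
\noindent\textbf{Experimental design.} Let $A_1,\dots,A_n$ be rational positive semidefinite $d\times d$ matrices, and let
\[
f(T)=\log\det\Bigl(I+\sum_{j\in T}A_j\Bigr).
\]
Horel et al.\ \cite{HIM} gave a concave relaxation within a factor $2$ of $F$ when every $A_j$ has rank one and norm at most one. We take as a virtual base set any matrix $M\succeq I$, and define
\[
\ell_M(x)=\log\det M+\sum_{j}\bigl(\log\det(M+A_j)-\log\det M\bigr)x_j,\qquad g(x)=\inf_{M\succeq I}\ell_M(x).
\]

\begin{theorem}
\label{thm:logdet}
For matrices of any rank and norm, this $g$ is concave and satisfies $f^+\le g\le\frac e{e-1}F$ on $[0,1]^n$. The first assertion and part (b) of Theorem~\ref{thm:main} hold for $f$ and $g$, using the cuts $\ell_M$ with coefficients rounded up.
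\end{theorem}

The proof is in Appendix~\ref{app:logdet}. We do not claim part (a) here. Repeating a measurement has positive value, so the choice $M=I+\sum_{j\in S}A_j$ does not reproduce $\ell_S$.

\medskip
\noindent\textbf{The role of the representation.} The last result separates virtual base sets from both ordinary base sets and value queries.

\begin{theorem}
\label{thm:lower}
For every $\epsilon\in(0,1/2)$ there is $\gamma>0$ such that the following hold for all sufficiently large $n$, with unit costs.
\begin{itemize}
\item[(a)] Some represented instance has $\max_{P_c}g=f(OPT)$ and $\Lall\ge(\frac e{e-1}-\epsilon)f(OPT)$.
\item[(b)] Suppose a randomized value-oracle algorithm, for every integer budget $b$ and every linear polymatroid over $\Q$ of dimension at most $n^4$, outputs with probability at least $2/3$ a number $\Lambda$ such that
\[
f(OPT)\le\Lambda\le\bigl(\tfrac e{e-1}-\epsilon\bigr)\min_{|S|\le b}\ \max_{x\in P_c}\ell_S(x).
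\]
Then it makes at least $e^{\gamma n}$ queries in the worst case.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The constant is tight in both parts. For (a) this follows from \eqref{eq:ccpv}. For (b), one can output $e/(e-1)$ times the greedy value.

\section{Conclusion}
\label{sec:con}

For represented functions, polynomially many virtual base sets are as tight, up to a factor $1+\epsilon$, as all ordinary base sets and all derivable cuts together. With value queries alone, the best base set can stay hidden, and no fixed improvement on the worst-case factor is possible with subexponentially many queries.

The running time of our algorithm is a large polynomial, and we have not tested it experimentally. It remains open whether $\Lall$ can be matched for log-determinant objectives, or for the empirical entropy objective used for feature selection in \cite{ZTT}.

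\appendix

\section{Proof of Theorem~\ref{thm:logdet}}
\label{app:logdet}

\noindent\textbf{Validity and gap.} The $j$th slope of $\ell_M$ equals $\log\det(I+A_j^{1/2}M^{-1}A_j^{1/2})$. It is non-increasing in $M$ and lies in $[0,f(\{j\})]$. Adding the matrices one at a time gives
\[
f(T)\le\log\det\Bigl(M+\sum_{j\in T}A_j\Bigr)\le\ell_M(\one_T).
\]
So $g$ is an infimum of cuts. It is therefore concave and at least $f^+$.

For the gap we adapt the Poisson argument of \cite{CCPV}. Let $N_j(t)$ be independent Poisson processes with rates $x_j$. Put $M_t=I+\sum_jN_j(t)A_j$ and $G(t)=\E\log\det M_t$. Then $G(0)=0$ and $G(t)+G'(t)=\E\,\ell_{M_t}(x)\ge g(x)$, so $G(1)\ge(1-1/e)g(x)$.

A concave function $\varphi$ satisfies $\varphi(N)\le\varphi(0)+N(\varphi(1)-\varphi(0))$ for integers $N\ge0$. Since $\log\det$ is concave, replacing $N_j(1)$ by a Bernoulli variable with the same mean cannot decrease the expectation. Doing so for each $j$ gives $G(1)\le F(x)$.

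\medskip
\noindent\textbf{Finding a good matrix.} We use a convex--concave iteration and analyze it through geodesic convexity, in the spirit of \cite{WS}. Fix a rational $x$. In the variable $X=M^{-1}$, we minimize over $0\prec X\preceq I$ the function
\[
J(X)=-\log\det X+\psi(X),\qquad \psi(X)=\sum_jx_j\log\det(I+A_j^{1/2}XA_j^{1/2}).
\]
Both terms are non-negative. Let $K=J(I)\le n\mu$, which is polynomially bounded in the input length. If $K=0$, then $X=I$ is optimal, so assume $K>0$.

The function $\psi$ is concave, with gradient $C=\sum_jx_jA_j(M+A_j)^{-1}M$ at $X$. One step replaces $M$ by $M^+=C+E$, where $E$ is the positive part of $I-C$. Then $M^+\succeq I$, and $X^+=(M^+)^{-1}$ satisfies $EX^+=E$. Put $Q=X^{1/2}M^+X^{1/2}$. Concavity of $\psi$ gives
\begin{align}
J(X)-J(X^+)&\ge-\log\det Q+\tr C(X-X^+)\nonumber\\
&=\bigl(\tr Q-d-\log\det Q\bigr)+\tr E(I-X)=:\sigma. \label{eq:progress}
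\end{align}
Both summands of $\sigma$ are non-negative. For $u>-1$ we have $u-\log(1+u)\ge u^2/(2+2|u|)$. Applied to the eigenvalues of $Q-I$, this shows that $\|Q-I\|\le3\sqrt\sigma$ whenever $\sigma\le1$. All matrix norms here are operator norms.

We claim that
\begin{equation}
\label{eq:near}
J(X)\le2K\ \text{ and }\ \sigma\le1\quad\Longrightarrow\quad J(X)\le g(x)+6dK\sqrt\sigma+\sigma .
\end{equation}
Take any feasible $X^*$ with $J(X^*)\le K$, and let $H=\log(X^{-1/2}X^*X^{-1/2})$. Both $X$ and $X^*$ lie between $e^{-2K}I$ and $I$, so $\|H\|\le2K$. Consider $X_s=X^{1/2}e^{sH}X^{1/2}$. The term $\log\det X_s$ is affine in $s$. By the Cauchy--Binet formula in an eigenbasis of $H$, each determinant in $\psi(X_s)$ is a non-negative combination of exponentials in $s$. Hence $J(X_s)$ is convex in $s$, and its derivative at $0$ gives
\[
J(X^*)-J(X)\ge\tr\bigl((Q-I)H\bigr)-\tr\bigl(EX^{1/2}HX^{1/2}\bigr).
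\]
The first trace is at least $-6dK\sqrt\sigma$. Since $H\preceq e^H-I$, we have $X^{1/2}HX^{1/2}\preceq X^*-X\preceq I-X$, so the second trace is at most $\sigma$. Taking the infimum over $X^*$ proves \eqref{eq:near}.

Now run $\tau\ge\max\{1,2K\}$ steps from $M=I$. After each step, round $M^+$ to a symmetric rational matrix between $M^+$ and $M^++\xi I$, where $\xi=K/(d\tau^2)$. This raises $J$ by at most $d\xi=K/\tau^2$. Polynomially many bits suffice, because $C\preceq\sum_jA_j$.

By \eqref{eq:progress}, all iterates have $J\le2K$, and some step has $\sigma\le2K/\tau\le1$. Applying \eqref{eq:near} at that step shows that the final matrix satisfies
\[
\ell_M(x)\le g(x)+K\bigl(6d\sqrt{2K/\tau}+3/\tau\bigr).
\]
For a polynomial $\tau$, the error is at most $\epsilon\mu/4$. We use this procedure at $x^t$ in place of Step 1 in the proof of Theorem~\ref{thm:main}. Round $\mu$ and the coefficients of the cut up to nearby rationals, and decrease $\epsilon$ by a constant factor. The rest of that proof is unchanged. \qed

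\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct a symmetric function $f^0$ and two perturbations of it. One hides a good solution, as in \cite{NW78}. The other hides a good base set, using a planted set of low rank as in \cite{SF}. We must also make all three linear of polynomial dimension.

\medskip
\noindent\textbf{The symmetric function.} Fix $\theta\in(0,1/3)$ so small that
\begin{equation}
\label{eq:theta}
\bigl(\tfrac e{e-1}-\epsilon\bigr)(1+\theta)(1-1/e)<1-\theta .
\end{equation}
For an integer $k$, put $a=\lceil\theta k\rceil$ and $r=\lceil k\ln(1/\theta)\rceil\ge k$. Choose the largest $k$ with $2rk/a\le n$, and set $b=k$. Then $k=\Theta(n)$. Constants in this appendix may depend on $\theta$.

Let $\rho=1-1/k$. For $0\le u\le r+a$, define positive integers $\pi_u$ and $\beta_u$ by
\[
\pi_0=k^2,\quad \pi_{u+1}=\lceil\rho\pi_u\rceil,\qquad
\beta_{r+a}=k\pi_{r+a},\quad\beta_u=\beta_{u+1}+\pi_u .
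\]
Both sequences are non-increasing, and $k^2\rho^u\le\pi_u\le k^2\rho^u+k$. Put $z_u=\beta_u-k\pi_u$. Then $z_{r+a}=0$ and $z_u-z_{u+1}=k(\pi_{u+1}-\rho\pi_u)\in[0,k)$. So $z_u$ is non-negative, non-increasing and $O(k^2)$. With $\Phi(u)=\sum_{i<u}\beta_i$, we get, uniformly in $u$,
\begin{equation}
\label{eq:asym}
\beta_u=k^3\rho^u+O(k^2),\qquad\Phi(u)=k^4(1-\rho^u)+O(k^3).
\end{equation}
Define $f^0(T)=\Phi(\min\{|T|,r\})$. Its optimum is $\Phi(k)=(1-1/e+o(1))k^4$. Its largest value is $\Phi(r)=(1-\theta+o(1))k^4\le n^4$.

\medskip
\noindent\textbf{Proof of (a).} Write $f^0(T)=\sum_{i=1}^rw_i\min\{|T|,i\}$ with $w_i\ge0$, and represent the $i$th term by Vandermonde vectors in $\Q^i$. The virtual base sets $0$ and $\Q^i$ show that $g(x)\le\sum_iw_i\min\{k,i\}=\Phi(k)$ on $P_c$.

Now take $x=(k/n)\one_V$. Since $n>r$, all removing terms vanish. If $|S|\ge r$, then $\ell_S^-(x)=\Phi(r)$. If $|S|=u<r$, then \eqref{eq:asym} and $r/n\le a/(2k)\le\theta$ give
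\[
\ell_S^-(x)=\Phi(u)+(1-u/n)k\beta_u\ge(1-\theta-o(1))k^4 .
\]
So $\Lall\ge(1-\theta-o(1))k^4$, and (a) follows from \eqref{eq:theta}.

\medskip
\noindent\textbf{A hidden solution.} Let $Z\subseteq V$ have size $k$. For a set $T$, write $t=|T\cap Z|$, $\bar t=\min\{t,a\}$ and $s=\min\{|T\setminus Z|,r\}$. Define
\[
f^1(T)=\min\bigl\{\Phi(r),\ \Phi(s+\bar t)+(t-\bar t)\beta_{s+a}\bigr\}.
\]
If $t\le a$, then $f^1(T)=f^0(T)$. Also, by \eqref{eq:asym},
\begin{equation}
\label{eq:high}
f^1(Z)\ge\min\{\Phi(r),k\beta_a\}\ge(1-\theta-o(1))k^4 .
\end{equation}
To see that $f^1$ is linear, consider the identities
\begin{align*}
\sum_{j\in Z}\min\bigl\{\beta_a,\ \beta_a|T\cap\{j\}|+(\beta_a-\beta_{a+s})\bigr\}
 &=k(\beta_a-\beta_{a+s})+t\beta_{a+s},\\
\sum_{i=0}^{s-1}z_{a+i}&=\Phi(a+s)-\Phi(a)-k(\beta_a-\beta_{a+s}),\\
\sum_{i=1}^{a}\bigl(\beta_{a-i}-\beta_{a-i+s+\min\{t,i\}}\bigr)
 &=\Phi(a)-\bar t\beta_{a+s}-\Phi(a+s)+\Phi(s+\bar t).
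\end{align*}
The right sides add up to $\Phi(s+\bar t)+(t-\bar t)\beta_{s+a}$. The maps $u\mapsto\beta_i-\beta_{i+u}$ and $u\mapsto\sum_{i<u}z_{a+i}$ are integer-valued, non-decreasing, concave and zero at zero. Hence each left side is computed by a sum--truncation circuit. By Lemma~\ref{lem:circuit}, $f^1$ is a linear polymatroid of dimension at most $n^4$.

\medskip
\noindent\textbf{A hidden base set.} Split $\Phi(\min\{u,r\})=\Phi_1(u)+\Phi_2(u)$, where
\[
\Phi_1(u)=\sum_{i<\min\{u,k\}}(\beta_i-\beta_k),\qquad
\Phi_2(u)=\sum_{i<\min\{u,r\}}\min\{\beta_i,\beta_k\}.
\]
Define $f^2(T)=\Phi_1(|T|)+\Phi_2(|T\setminus Z|+\bar t)$. We have $f^2\le f^0$, with equality when $t\le a$. By Lemma~\ref{lem:circuit}, $f^2$ is also linear of dimension at most $n^4$.

Its value on $Z$ is $\Phi_1(k)+a\beta_k$, and every marginal gain with respect to $Z$ is at most $\beta_k$. Since $k\beta_k\le\Phi(k)$, the feasible base set $Z$ gives
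\begin{equation}
\label{eq:low}
\max_{x\in P_c}\ell_Z(x)\le\Phi(k)+a\beta_k\le(1+\theta+o(1))(1-1/e)k^4 .
\end{equation}

\medskip
\noindent\textbf{Proof of (b).} Choose $Z$ uniformly at random. Fix a query $T$ and a subset $T'\subseteq T$ of size $\min\{|T|,r\}$. The mean of $|T'\cap Z|$ is at most $rk/n\le a/2$. By the Chernoff bound for sampling without replacement, $|T'\cap Z|\le a$ except with probability at most $e^{-a/6}$. In that event the three functions agree on $T'$. They also agree on $T$, because if $T'\ne T$, then all three already take their largest value $\Phi(r)$ on $T'$.

Suppose the algorithm makes at most $L$ queries. Fix its random choices and follow its run on $f^0$. By a union bound, its runs on $f^1$ and $f^2$ both coincide with this run except with probability at most $Le^{-a/6}$ over $Z$.

By \eqref{eq:theta}, \eqref{eq:high} and \eqref{eq:low}, no output is correct for both $f^1$ and $f^2$ when $n$ is large. Yet over $Z$ and the shared random choices, both runs are correct with probability at least $1/3$. Therefore $L\ge e^{a/6}/3=e^{\Omega(n)}$. \qed

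\end{document}
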